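# GLOBAL CONVERGENCE OF NORMALIZED TUNNELING METHODS FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunneling methods try to leave a local minimizer of a merit function by placing a pole there, and they are generally regarded as heuristics. We show that two changes make them convergent: all poles are kept, and distances to the poles are measured in the chordal metric. For a nonnegative function of $n$ variables with a locally Lipschitz gradient, the resulting method reaches every level above the infimum after finitely many local searches, provided that $n\ge3$ for the classical pole and $n\ge5$ for the exponential pole. All searches descend from points in one arbitrarily small ball, and it does not matter which local minimizers they return. This yields a semismooth Newton-type method that drives the merit function to zero for every solvable mixed complementarity problem with a locally Lipschitz Jacobian. For a variant on bounded regions, we bound the number of local searches and classify four standard tunneling and filled functions. In that variant the two dimension thresholds are sharp when local minimality is checked by a $2n$-point test.

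**Key words:** Mixed complementarity problems, semismooth Newton method, global optimization, tunneling method, filled function method, equidistribution.

## 1 Introduction

Let $[l,u]\subseteq\mathbb R^n$ be a box with $-\infty\le l_i<u_i\le+\infty$, and let $F:\mathbb R^n\to\mathbb R^n$ have a locally Lipschitz Jacobian. The *mixed complementarity problem* (MCP) asks for a point $x^*\in[l,u]$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in[l,u].$$

Nonlinear equations and nonlinear complementarity problems are special cases. Most solvers decrease a merit function $\Psi\ge0$ whose zeros are the solutions. Without a monotonicity-type assumption, they can stall at a point $x^1$ with $\Psi(x^1)>0$.

Kanzow [12] reduced the construction of a globally convergent solver to a single task: whenever a semismooth Newton method stalls, find a point where $\Psi$ is smaller by a fixed factor. For this task he tested two filled functions [10, 12] and the classical and exponential tunneling functions [16, 15, 11]

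$$\frac{\Psi(x)}{\|x-x^1\|^2}\qquad\text{and}\qquad\Psi(x)\exp\Big(\frac2{\|x-x^1\|^2}\Big).$$

Tunneling was clearly the more successful, but it came with no guarantee. A pole removes one local minimizer, and the next search may end at another one or run off to infinity.

The same device is known as deflation [4, 8]. It removes a known regular root of a semismooth equation [9], and it leads to a further root if the starting point lies in a suitable ball of local convergence [7]. There are also randomized filled function methods that converge with probability one [20]. We know of no result showing that poles and local descent alone must eventually lead to a better point in several variables.

This paper proves such a result. Having placed classical poles at $x^1,\dots,x^k$, we minimize

$$\Psi(x)\prod_{j=1}^k\frac{1+\|x\|^2}{\|x-x^j\|^2}\tag{1}$$

locally, starting in a fixed ball and not extremely close to a pole. The next pole is placed where the search ends, either at a local minimizer or outside a ball whose radius tends to infinity with $k$. Our main result, Theorem 5.3, states that **for $n\ge3$ this process reaches every level above $\inf\Psi$, however the local solver chooses among the local minimizers.** It needs no monotonicity, growth condition, randomization or knowledge of constants. The same holds for the exponential pole if $n\ge5$. Smaller problems can be padded with dummy variables.

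The reason is the following. By stereographic projection, the logarithm of the product in (1) is a logarithmic potential on a sphere. At a local minimizer, the second-order necessary condition bounds the Laplacian of this potential from below. The negative Laplacian is again a potential of the poles, and for $n\ge3$ its kernel is positive definite with mean zero. Thus a *local* minimizer for the first kernel lies, up to a bounded error, below the *global* average for the second. This forces the poles to become equidistributed if the search goes on forever. Some form of dense sampling cannot be avoided by a general method that uses only local information [19]. Here it is produced by the poles.

Several ingredients are known. Greedy energy sequences, in which each point is a global minimizer of the potential of its predecessors, are studied in [17, 3]. Brown and Steinerberger [5] observed that a below-average potential suffices for the usual energy argument. Laplacians of Riesz kernels appear in [18], and Laplacian tests at minimizers have been used for separation and dimension estimates [6, 1]. Accumulating repulsive terms is the principle of metadynamics [14]. Our contribution is to show that successive local minimization already gives the global energy bound, and to control the poles near infinity without growth assumptions.

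Section 2 recalls the semismooth method, and Section 3 states the tunneling method. Section 4 contains the energy inequality and Section 5 the convergence theorem. Section 6 treats bounded regions, filled functions and the number of local searches. Section 7 gives counterexamples, and Section 8 closes with some remarks.

We write $\|\cdot\|$ for the Euclidean norm, $S$ for the unit sphere in $\mathbb R^{n+1}$, $\sigma$ for its uniform probability measure and $\Delta$ for its Laplace–Beltrami operator. The letters $c$ and $C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 2 Basic Semismooth Newton-type Method

Let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function. As in [12], put

$$\Phi_i(x):=\begin{cases}\phi(x_i-l_i,F_i(x))&\text{if only }l_i\text{ is finite},\\-\phi(u_i-x_i,-F_i(x))&\text{if only }u_i\text{ is finite},\\\phi(x_i-l_i,\phi(u_i-x_i,-F_i(x)))&\text{if both are finite},\\-F_i(x)&\text{if neither is finite},\end{cases}$$

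and $\Psi:=\frac12\|\Phi\|^2$. The zeros of $\Psi$ are the solutions of the MCP. We include a proof of the smoothness property that we need.

**Lemma 2.1** *The gradient of $\Psi$ is locally Lipschitz.*

**Proof.** The function $\psi:=\phi^2/2$ is smooth off the origin and positively homogeneous of degree two, so $\nabla\psi$ is Lipschitz. This settles all components except those with two finite bounds. For these, it suffices to show that $G(a,b,c):=\psi(a,\phi(b,c))$ has a Lipschitz gradient near each point with $a+b>0$.

This is clear if $(b,c)\ne0$. Otherwise $a>0$. Then $\psi$ is smooth near $(a,0)$, and $\partial_2\psi(a',t)=O(|t|)$ there, because $\phi(a',0)=0$ for $a'>0$. Both $\nabla\phi$ and $|\phi|\,\|\nabla^2\phi\|$ are bounded off the origin. Hence $G$ is locally $C^1$ and has a bounded Hessian off the line $b=c=0$. $\square$

The next method is Algorithm 3.7 of [12]. The symbol $\partial_B\Phi$ denotes the B-subdifferential, and a solution $x^*$ is *BD-regular* if all matrices in $\partial_B\Phi(x^*)$ are nonsingular.

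**Algorithm 2.2** *(Global Semismooth Newton-type Method)*

(S.0) Choose $x^0\in\mathbb R^n$, $c_1,c_3>0$, $c_2\in(0,2)$, $c_4\in(0,1/2)$, $p>2$ and $\beta,\gamma\in(0,1)$. Set $k:=0$.

(S.1) If $\Psi(x^k)=0$: STOP.

(S.2) Pick $H_k\in\partial_B\Phi(x^k)$ and solve $H_kd^k=-\Phi(x^k)$. If this is impossible, or if $\nabla\Psi(x^k)^Td^k>-c_1\|d^k\|^p$, take $d^k:=-\nabla\Psi(x^k)$.

(S.3) If $\nabla\Psi(x^k)^Td^k\ge-c_2\Psi(x^k)$ or $\|d^k\|\ge c_3$, find $x^{k+1}$ with $\Psi(x^{k+1})\le\gamma\Psi(x^k)$, increase $k$ and go to (S.1).

(S.4) Take the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(x^k+td^k)\le\Psi(x^k)+c_4t\nabla\Psi(x^k)^Td^k$. Set $x^{k+1}:=x^k+td^k$, increase $k$ and go to (S.1).

**Theorem 2.3** ([12, Sections 2 and 3]) *Suppose that the point required in (S.3) is always found. Then Algorithm 2.2 stops at a solution, or $\Psi(x^k)\to0$. If a BD-regular solution is an accumulation point, then (S.3) is eventually inactive and the iterates converge to this solution Q-quadratically.*

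Our aim is to remove the hypothesis of this theorem.

## 3 Normalized Tunneling Methods

The stereographic projection $x\mapsto(2x,\|x\|^2-1)/(1+\|x\|^2)$ identifies $\mathbb R^n$ with $S\setminus\{z^\infty\}$, where $z^\infty:=(0,\dots,0,1)$. We use this identification for points and functions alike. For $z,\zeta\in S$ let

$$\tau(z,\zeta):=\tfrac14\|z-\zeta\|^2=\tfrac12(1-z^T\zeta)\in[0,1].$$

Then $\sqrt\tau$ is the chordal metric, and for $x,y\in\mathbb R^n$,

$$\tau(x,y)=\frac{\|x-y\|^2}{(1+\|x\|^2)(1+\|y\|^2)},\qquad\tau(x,z^\infty)=\frac1{1+\|x\|^2}.$$

Fix $\lambda>0$. The four methods of [12] correspond to the profiles

$$g_1(t):=-\lambda\log t,\qquad g_2(t):=\frac\lambda t,\qquad g_3(t):=-\log(1+\lambda t),\qquad g_4(t):=-\lambda t.$$

Here $g_1$ and $g_2$ are the classical and the exponential pole. The bounded profiles $g_3$ and $g_4$ belong to the rational and the exponential filled function, which we discuss in Section 6.

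Given a profile $g$, a function $f:S\to[0,\infty]$ and points $z^1,\dots,z^k$ with $f(z^j)>0$, define

$$U_k(z):=\sum_{j=1}^kg(\tau(z,z^j)),\qquad T_k(z):=f(z)\exp(U_k(z)).$$

For $g_1$ and $g_2$ we have $T_k(z^j)=+\infty$. If $f$ is given on $\mathbb R^n$, we put $f(z^\infty):=+\infty$.

For $f=\Psi$, $g=g_1$ and $\lambda=1$, the function $T_k$ is a constant multiple of (1). In general, $f=\Psi$ gives $T_k=\frac12\|\exp(U_k/2)\Phi\|^2$, so semismooth Newton steps can still be used to decrease $T_k$.

Exact local minimizers cannot be computed in finitely many steps. We therefore work with a test of the kind used in direct search [13]. Let $s_k(z):=\min_{j\le k}\tau(z,z^j)$ for $g_1,g_2$, and let $s_k(z):=1$ for $g_3,g_4$.

**Definition 3.1** *A point $z\in S$ with $T_k(z)<\infty$ is a* weak local minimizer *of $T_k$ if there are an orthonormal basis $v_1,\dots,v_n$ of $z^\perp$ and a step $0<h\le s_k(z)^3/k$ such that the $2n$ points $z_i^\pm:=z\cos h\pm v_i\sin h$ satisfy*

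$$T_k(z_i^\pm)\ge\exp(-h^2)\,T_k(z).\tag{2}$$

Every local minimizer with a finite value is a weak local minimizer. All our convergence results thus cover exact local minimizers as well.

In the following algorithm, $f:\mathbb R^n\to[0,\infty)$ is continuous and $g\in\{g_1,g_2\}$.

**Algorithm 3.2** *(Normalized Tunneling Method)*

(S.0) *(Initialization)* Choose a target $\eta>0$, a point $x^1\in\mathbb R^n$, a closed ball $D\subseteq\mathbb R^n$ of radius $\delta>0$, and numbers $R_k\to\infty$. Set $k:=1$.

(S.1) *(Termination Criterion)* If $f(x^k)\le\eta$: STOP.

(S.2) *(Starting Point)* Choose $y^k\in D$ with $\|y^k-x^j\|\ge\delta_k$ for all $j\le k$. Here $\delta_k:=2^{-k}\delta$ for $g_1$, and $\delta_k:=\delta/(2\sqrt k)$ for $g_2$.

(S.3) *(Local Search)* Form $T_k$ with the poles $x^1,\dots,x^k$. Find any $x^{k+1}$ with $T_k(x^{k+1})\le T_k(y^k)$ such that

- (a) $x^{k+1}$ is a weak local minimizer of $T_k$, or
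- (b) $\|x^{k+1}\|\ge R_k$, or
- (c) $f(x^{k+1})\le\eta$.

(S.4) *(Update)* Increase $k$ and go to (S.1).

The natural choice for $D$ is a small ball around $x^1$. Alternative (b) allows a diverging search to be abandoned.

**Lemma 3.3** *Let $n\ge2$. A point as in (S.2) exists, and (S.3) can be carried out with finitely many evaluations of $f$.*

**Proof.** Since $k(\delta_k/\delta)^n<1$, the excluded balls do not cover $D$.

For (S.3), start at $y^k$. At a point $z$ with $f(z)>\eta$, apply (2) with any basis and $h=s_k(z)^3/k$. If the test fails, move to a point that violates it. Since $g\ge0$, each such $z$ satisfies

$$\eta\le\eta\exp(g(s_k(z)))\le T_k(z)\le T_k(y^k)<\infty.$$

Thus $s_k(z)$ is bounded away from zero, and $h\ge h_0>0$. Each move multiplies $T_k$ by less than $\exp(-h_0^2)$. Hence (a) or (c) holds after finitely many moves. $\square$

This procedure only serves as a safeguard. Any other descent method may be run before it.

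## 4 An Energy Inequality

Constants in this section depend only on $n$ and $g$. The central object is the kernel

$$K(z,\zeta):=-\Delta_z\,g(\tau(z,\zeta)).$$

From

$$\|\nabla_z\tau\|^2=\tau(1-\tau),\qquad\Delta_z\tau=n(\tfrac12-\tau)\tag{3}$$

we obtain

$$K=\lambda\Big(\frac{n-2}{2\tau}-(n-1)\Big)\ \text{ for }g_1,\qquad K=\lambda\Big(\frac{n-4}{2\tau^2}-\frac{n-2}\tau\Big)\ \text{ for }g_2.\tag{4}$$

The first lemma bounds the $K$-potential at a new point independently of the number of earlier points.

**Lemma 4.1** *Let $z$ be a weak local minimizer of $T_k$ with $f(z)>0$. Suppose that its test points satisfy $f(z_i^+)+f(z_i^-)-2f(z)\le Mh^2$ for all $i$. Then*

$$\sum_{j=1}^kK(z,z^j)\le C+\frac{nM}{f(z)}.$$

**Proof.** Put $s:=s_k(z)$. Fix $i$ and $j$, and let $\tau(t):=\tau(z\cos t+v_i\sin t,z^j)$ for $|t|\le h$. Then $|\tau'|\le\sqrt\tau$, $|\tau''|\le1/2$ and $\tau'''=-\tau'$.

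For $g_1$ and $g_2$ we have $\sqrt{\tau(t)}\ge\sqrt s-h/2\ge\sqrt s/2$, and $|g^{(m)}(\tau)|\le C\tau^{-1-m}$ for $m=1,2,3$. By the chain rule,

$$\Big|\frac{d^3}{dt^3}g(\tau(t))\Big|\le C\tau(t)^{-5/2}\le Cs^{-3}.$$

The final bound also holds for $g_3$ and $g_4$, which are smooth on $[0,1]$.

The Laplacian is the sum of the second derivatives along the $n$ great circles. Taylor's formula and $h\le s^3/k$ therefore give

$$\sum_{i=1}^n\big(U_k(z_i^+)+U_k(z_i^-)-2U_k(z)\big)\le h^2\Delta U_k(z)+Ckh^3s^{-3}\le h^2(\Delta U_k(z)+C).$$

By (2), all values $f(z_i^\pm)$ are positive. Using $\log t\le t-1$, we get

$$\sum_{i=1}^n\Big(\log\frac{f(z_i^+)}{f(z)}+\log\frac{f(z_i^-)}{f(z)}\Big)\le\frac{nMh^2}{f(z)}.$$

The two left-hand sides add up to at least $-2nh^2$, again by (2). Since $-\Delta U_k(z)=\sum_jK(z,z^j)$, the claim follows. $\square$

We next expand $K$ in terms of the de la Vallée Poussin kernels; see [2]. Put $w:=1-\tau$ and

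$$m_i:=\prod_{j=0}^{i-1}\frac{j+n/2}{j+n},\qquad p_i:=\frac{w^i}{m_i},\qquad q_i:=p_i-p_{i-1}.$$

Thus $p_0=1$, $0\le p_i\le1/m_i$, and $m_i\asymp i^{-n/2}$ for $i\ge1$. A continuous symmetric kernel is *positive semidefinite* if its double integral against every finite signed measure is nonnegative. The following facts are classical, and we add the short proof.

**Lemma 4.2** *For $i\ge1$, the kernels $p_i$ and $q_i$ are positive semidefinite, and*

$$-\Delta_zp_i=i(i+n-1)q_i,\qquad\int p_i(z,\zeta)\,d\sigma(z)=1,\qquad\int\tau p_i\,d\sigma(z)=\frac n{2(i+n)}.\tag{5}$$

**Proof.** By (3),

$$-\Delta_zw^i=i(i+n-1)w^i-i(i-1+n/2)w^{i-1}.\tag{6}$$

Division by $m_i$ gives the first identity. Integrating it gives the second by induction. The third integral then equals $1-m_{i+1}/m_i$.

Expanding $(1+z^T\zeta)^i$ shows that $p_i=\sum_\alpha\varphi_\alpha(z)\varphi_\alpha(\zeta)$ for finitely many real polynomials $\varphi_\alpha$. Hence $p_i$ is positive semidefinite. We have $\Delta=\sum_{a<b}X_{ab}^2$ with the rotation fields $X_{ab}:=z_a\partial_b-z_b\partial_a$. Rotation invariance of $p_i$ means $X^z_{ab}p_i=-X^\zeta_{ab}p_i$. Therefore

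$$-\Delta_zp_i=\sum_{a<b}\sum_\alpha(X_{ab}\varphi_\alpha)(z)\,(X_{ab}\varphi_\alpha)(\zeta),$$

and $q_i$ is positive semidefinite as well. $\square$

For a probability measure $\nu$ on $S$ and an integer $d\ge1$, define

$$P_d\nu(\zeta):=\int p_d(z,\zeta)\,d\nu(z),\qquad E_d(\nu):=\iint(p_d-1)\,d\nu\,d\nu=\sum_{i=1}^d\iint q_i\,d\nu\,d\nu.$$

The number $E_d(\nu)\ge0$ measures how far $\nu$ is from $\sigma$.

**Lemma 4.3** *The following statements hold:*

*(a) $|P_d\nu(\zeta)-1|^2\le E_d(\nu)/m_d$ for all $\zeta\in S$.*

*(b) $\int|P_d\nu-1|^2\,d\sigma\le E_d(\nu)$.*

*(c) If $E_d(\nu_N)\to0$ as $N\to\infty$ for every $d$, then $\nu_N\to\sigma$ weakly.*

**Proof.** The form $\langle\mu,\mu'\rangle:=\iint p_d\,d\mu\,d\mu'$ is positive semidefinite, and $\langle\nu-\sigma,\nu-\sigma\rangle=E_d(\nu)$. Statement (a) is the Cauchy–Schwarz inequality for $\nu-\sigma$ and the point mass at $\zeta$.

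For (b), put $\varphi:=P_d\nu-1$. Then $\int\varphi^2d\sigma=\langle\nu-\sigma,\varphi\sigma\rangle$. The inequality $2\varphi(z)\varphi(\zeta)\le\varphi(z)^2+\varphi(\zeta)^2$ and (5) give $\langle\varphi\sigma,\varphi\sigma\rangle\le\int\varphi^2d\sigma$. Now apply Cauchy–Schwarz again.

For (c), let $\varphi$ be any function that is 1-Lipschitz in the chordal metric. By (5), $\varphi(z)$ differs from $\int p_d(z,\zeta)\varphi(\zeta)\,d\sigma(\zeta)$ by at most $\sqrt{n/(2d)}$. With (b), this gives

$$\Big|\int\varphi\,d\nu_N-\int\varphi\,d\sigma\Big|\le\sqrt{\frac n{2d}}+\max|\varphi|\,\sqrt{E_d(\nu_N)}.$$

Let $N\to\infty$ and then $d\to\infty$. $\square$

Write $g(t)=g(1)+\sum_{i\ge1}a_i(1-t)^i$. Termwise differentiation and (5) give

$$K=\sum_{i\ge1}b_iq_i,\qquad b_i:=i(i+n-1)m_ia_i.\tag{7}$$

This holds for $z\ne\zeta$, and for $g_3,g_4$ also on the diagonal. We call $g$ *admissible in dimension $n$* if the $b_i$ are positive, are eventually nonincreasing, and tend to zero. With $\theta:=\lambda/(1+\lambda)$, the coefficients are as follows.

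| profile | $a_i$ | order of $b_i$ | $b_{i+1}/b_i$ |
|---|---|---|---|
| $g_1$ | $\lambda/i$ | $i^{1-n/2}$ | $\dfrac{i+n/2}{i+n-1}$ |
| $g_2$ | $\lambda$ | $i^{2-n/2}$ | $\dfrac{(i+1)(i+n/2)}{i(i+n-1)}$ |
| $g_3$ | $\theta^i/i$ | $\theta^ii^{1-n/2}$ | $\theta\,\dfrac{i+n/2}{i+n-1}$ |

The ratio for $g_2$ is at most one exactly when $(n-4)i\ge n$. For $g_4$ we have $b_i=0$ for $i\ge2$. Hence the admissible cases are

$$g_1\text{ with }n\ge3,\qquad g_2\text{ with }n\ge5,\qquad g_3\text{ with }n\ge1.\tag{8}$$

In these cases there is a $J_0$ such that, for all $J\ge J_0$,

$$\min_{i\le J}b_i\ge b_{J+1}\ge b_{J+2}\ge\cdots.\tag{9}$$

We can now prove the energy inequality. The *empirical measure* of $N$ points gives mass $1/N$ to each of them.

**Proposition 4.4** *Let $g$ be admissible in dimension $n$. Let $z^1,\dots,z^N\in S$, pairwise distinct if $g\in\{g_1,g_2\}$, and let $L\ge0$ satisfy*

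$$\sum_{i<j}K(z^j,z^i)\le L\quad\text{for }j=1,\dots,N.\tag{10}$$

*Then their empirical measure $\nu$ satisfies, for all $d\ge1$ and $J\ge\max\{d,J_0\}$,*

$$\Big(\min_{i\le d}b_i-b_{J+1}\Big)E_d(\nu)\le b_{J+1}+\frac{A_J+2L}N,\qquad A_J:=\frac n2\sum_{i=1}^Jia_i.\tag{11}$$

**Proof.** For $J'>J$, summation by parts and (9) give

$$\sum_{i=J+1}^{J'}b_iq_i=-b_{J+1}p_J+\sum_{i=J+1}^{J'-1}(b_i-b_{i+1})p_i+b_{J'}p_{J'}\ge-b_{J+1}p_J.$$

Let $J'\to\infty$ and use $p_J=1+\sum_{i\le J}q_i$. Wherever (7) holds, we obtain

$$K+b_{J+1}\ge K_J:=\sum_{i=1}^J(b_i-b_{J+1})q_i.$$

Evaluating (6) at $w=1$ gives $b_iq_i(z,z)=nia_i/2$, so $K_J(z,z)\le A_J$. By symmetry and (10),

$$N^2\iint K_J\,d\nu\,d\nu=\sum_{i,j}K_J(z^i,z^j)\le NA_J+2NL+N^2b_{J+1}.$$

Every term of $K_J$ is positive semidefinite by (9) and Lemma 4.2. Keeping only the terms with $i\le d$ gives (11). $\square$

## 5 Global Convergence

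Throughout this section we assume:

**(A)** *The function $f:\mathbb R^n\to[0,\infty)$ has a locally Lipschitz gradient, and either $g=g_1$ and $n\ge3$, or $g=g_2$ and $n\ge5$.*

In the next two lemmas, $\{x^k\}$ is an infinite sequence generated by Algorithm 3.2. Thus $f(x^k)>\eta$ for all $k$. The points are distinct because $T_k(x^{k+1})<\infty$. Constants may now depend on $f$ and on the run, but not on $k$.

**Lemma 5.1** *For each $R>0$ there is an $L_R\ge0$ such that $\sum_{i<j}K(x^j,x^i)\le L_R$ whenever $\|x^j\|\le R$.*

**Proof.** Let $\|x^j\|\le R$ with $j$ large. Then $R_{j-1}>R$, so $x^j$ is a weak local minimizer of $T_{j-1}$. Its step satisfies $h\le1/(j-1)$. For large $j$, the arcs joining it to the test points therefore lie in $\{\|x\|\le R+1\}$. Along such arcs, the derivative of $f$ has a Lipschitz constant $M$ that depends only on $f$ and $R$. Lemma 4.1 gives the bound $C+nM/\eta$. The finitely many remaining sums are finite. $\square$

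We have no control over the growth of $L_R$, so we must show that only few poles lie far out. The key is that the poles cannot pile up around the starting points.

**Lemma 5.2** *There is a constant $C$ with $U_k(x^{k+1})\le Ck$ for all $k$.*

**Proof.** We have $T_k(x^{k+1})\le T_k(y^k)$ and $f(x^{k+1})>\eta$, and $f$ is bounded on $D$. It is therefore enough to prove $U_k(y^k)\le Ck$.

Put $\omega:=1$ for $g_1$ and $\omega:=2$ for $g_2$. By (4) and (A),

$$K\ge c\tau^{-\omega}-C,\qquad0\le g(\tau)\le C\tau^{-\omega/2}.\tag{12}$$

Fix $R$ with $D\subseteq\{\|x\|\le R-1\}$. Poles of norm greater than $R$ have chordal distance at least $c$ from $D$. They contribute at most $Ck$ to $U_k(y^k)$.

Order the other poles among $x^1,\dots,x^k$ by their values $\tau_1\le\tau_2\le\cdots$ of $\tau(y^k,\cdot)$. By (S.2), $\tau_1\ge c\delta_k^2$. Hence $g(\tau_1)\le Ck$ for both profiles.

Let $\ell\ge2$. Among the first $\ell$ poles in this order, let $x^j$ be the one that was generated last. The other $\ell-1$ satisfy $\tau(x^j,\cdot)\le4\tau_\ell$. Lemma 5.1 and (12) give

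$$L_R\ge\sum_{i<j}K(x^j,x^i)\ge c(\ell-1)(4\tau_\ell)^{-\omega}-Ck.$$

Thus $\tau_\ell^{-\omega}\le Ck/(\ell-1)$, and $g(\tau_\ell)\le C\sqrt{k/(\ell-1)}$ by (12). The sum of these bounds over $2\le\ell\le k$ is at most $2Ck$. $\square$

We come to the main result.

**Theorem 5.3** *Assume (A), and let the choices in Algorithm 3.2 be made in any permitted way.*

*(a) If the algorithm does not stop, then the empirical measures $\nu_N$ of $x^1,\dots,x^N$ converge weakly to $\sigma$. In $\mathbb R^n$, this is the probability measure with density proportional to $(1+\|x\|^2)^{-n}$.*

*(b) If $\inf f<\eta$, then the algorithm stops after finitely many iterations at a point with $f(x^k)\le\eta$.*

**Proof.** (a) Fix $R>2$, and let $B_N$ be the number of indices $j\le N$ with $\|x^j\|>R$. These poles have chordal distance less than $1/R$ from $z^\infty$, so any two of them satisfy $\tau\le4/R^2$. Apply Lemma 5.2 to the last of them. Since $g$ is nonnegative and decreasing,

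$$(B_N-1)\,g(4/R^2)\le CN,$$

where $C$ does not depend on $R$. Hence

$$\limsup_{N\to\infty}\frac{B_N}N\le\varepsilon_R:=\frac C{g(4/R^2)},\qquad\text{and }\varepsilon_R\to0\text{ as }R\to\infty.$$

Take $R$ so large that $\varepsilon_R<1$. Delete these $B_N$ poles, and let $\nu_N'$ be the empirical measure of the others. By (12), $K\ge-\kappa$ for a constant $\kappa>0$. The remaining poles, in their original order, therefore satisfy (10) with $L=L_R+\kappa B_N$.

Fix $d$, and take $J\ge\max\{d,J_0\}$ with $b_{J+1}<\min_{i\le d}b_i$. For large $N$, Proposition 4.4 gives

$$\Big(\min_{i\le d}b_i-b_{J+1}\Big)E_d(\nu_N')\le b_{J+1}+\frac{A_J+2L_R+2\kappa B_N}{N-B_N}.$$

Since $0\le p_d\le1/m_d$, we also have $E_d(\nu_N)\le E_d(\nu_N')+2B_N/(Nm_d)$. Consequently,

$$\limsup_{N\to\infty}E_d(\nu_N)\le\frac{b_{J+1}+2\kappa\varepsilon_R/(1-\varepsilon_R)}{\min_{i\le d}b_i-b_{J+1}}+\frac{2\varepsilon_R}{m_d}.$$

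Letting $R\to\infty$ and $J\to\infty$ shows that $E_d(\nu_N)\to0$. Lemma 4.3 (c) proves the claim.

(b) The set $\{f<\eta\}$ is open and nonempty, so it has positive $\sigma$-measure. If the algorithm did not stop, this set would contain some $x^k$ by (a). This contradicts (S.1). $\square$

Theorem 5.3 does not use the complementarity structure. Taking $f=\exp(\varphi)$, it applies to the global minimization of any function $\varphi$ with a locally Lipschitz gradient. For the MCP, it supplies the missing step of Algorithm 2.2.

**Corollary 5.4** *Let the MCP be solvable and $F'$ be locally Lipschitz. Let $g=g_1$ and $n\ge3$, or $g=g_2$ and $n\ge5$. Whenever Step (S.3) of Algorithm 2.2 is active at an iterate $\bar x$, carry it out by Algorithm 3.2 with $f:=\Psi$, first pole $\bar x$ and $\eta:=\gamma\Psi(\bar x)$. Then:*

*(a) Every call of Algorithm 3.2 terminates.*

*(b) Algorithm 2.2 stops at a solution, or $\Psi(x^k)\to0$ and every accumulation point solves the MCP.*

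*(c) If an accumulation point is BD-regular, then there are only finitely many calls, and the iterates converge to it Q-quadratically.*

**Proof.** Assumption (A) holds by Lemma 2.1, and $\inf\Psi=0<\eta$. Apply Theorems 5.3 (b) and 2.3. $\square$

The condition on $n$ excludes no problem. One can append free variables with $F_i(x):=x_i$, which vanish at every solution.

## 6 Bounded Regions and Filled Function Methods

Suppose now that the ball $\{\|x\|\le R\}$ is known to contain a solution. Such an $R$ is available, for instance, if all bounds are finite. We replace the stereographic projection by

$$\pi(z):=R(z_1,\dots,z_n),$$

which maps $S$ onto this ball. With a parameter $r>0$, put

$$f:=\Psi\circ\pi\ \text{ for }g_1,g_2,\qquad f:=\frac1{\Psi\circ\pi+r}\ \text{ for }g_3,g_4.\tag{13}$$

In the last two cases, $T_k$ becomes

$$\frac1{\Psi(\pi(z))+r}\prod_{j\le k}\frac1{1+\lambda\tau(z,z^j)}\qquad\text{and}\qquad\frac1{\Psi(\pi(z))+r}\prod_{j\le k}\exp(-\lambda\tau(z,z^j)).$$

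These are Kanzow's rational and Ge's exponential filled function, written on $S$ and with all earlier factors retained.

The functions in (13) have Lipschitz gradients on the whole sphere. For any $f:S\to[0,\infty)$ with this property, let $M$ be a Lipschitz constant for its derivative along all great circles. A *search sequence* is a finite or infinite sequence $z^1,z^2,\dots$ with $f(z^k)>0$ in which each $z^{k+1}$ is a weak local minimizer of $T_k$. We impose no condition on starting points or on descent.

**Theorem 6.1** *For $n\ge1$, $\lambda>0$ and $g\in\{g_1,g_2,g_3,g_4\}$, the following are equivalent:*

*(a) For every $f:S\to[0,\infty)$ with a Lipschitz gradient, the empirical measures of every infinite search sequence with $\inf_kf(z^k)>0$ converge weakly to $\sigma$.*

*(b) For all $R,r>0$ and every MCP with a locally Lipschitz Jacobian and a solution of norm at most $R$, every infinite search sequence for (13) satisfies $\inf_k\Psi(\pi(z^k))=0$.*

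*(c) Either $g=g_1$ and $n\ge3$, or $g=g_2$ and $n\ge5$, or $g=g_3$.*

**Proof.** Assume (c), so that $g$ is admissible by (8). By Lemma 4.1, condition (10) holds for all $N$ with $L=C+nM/\inf_kf(z^k)$. Let $N\to\infty$ and then $J\to\infty$ in (11). Lemma 4.3 (c) gives (a).

Assume (a), and suppose that $\inf_k\Psi(\pi(z^k))>0$. For both choices in (13), we then have $\inf_kf(z^k)>0$. Hence the sequence is dense in $S$. This is impossible because $\Psi\circ\pi$ has a zero. Thus (b) holds.

Finally, Example 7.1 below shows that (b) fails whenever (c) fails. $\square$

We next count the local searches for the two tunneling methods. As before, $\omega=1$ for $g_1$ and $\omega=2$ for $g_2$.

**Theorem 6.2** *Let $g\in\{g_1,g_2\}$ and $n>2\omega$, and let $f:S\to[0,\infty)$ have a Lipschitz gradient. Let $z^1,\dots,z^N$ be a search sequence with $f(z^k)\ge\eta>0$, and put $\Lambda:=1+M/\eta$. For $0<\varepsilon\le1/2$, let $Z_\varepsilon$ be the set of points at chordal distance at least $\varepsilon$ from all $z^k$.*

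*(a) For each $\alpha\in(0,1)$, we have $\sigma(Z_\varepsilon)\le\alpha$ if $N\ge C_\alpha(\varepsilon^{-n}+\Lambda\varepsilon^{2\omega-n})$.*

*(b) With $Q:=\varepsilon^{-2}\log(1/\varepsilon)$, the set $Z_\varepsilon$ is empty if*

$$N\ge C\big(Q^{\,n(n-\omega)/(n-2\omega)}+\Lambda Q^{\,n-\omega}\big).$$

*The constants depend only on $n$, $\lambda$ and, in (a), on $\alpha$.*

**Proof.** Let $\nu$ be the empirical measure. We have $b_i\asymp i^{\omega-n/2}$ and $A_J\asymp J^\omega$, and (10) holds with $L=C\Lambda$. Whenever $J/d$ exceeds a suitable constant, (11) therefore yields

$$E_d(\nu)\le C\Big[\Big(\frac dJ\Big)^{n/2-\omega}+\frac{d^{n/2-\omega}(J^\omega+\Lambda)}N\Big].\tag{14}$$

(a) On $Z_\varepsilon$ we have $\tau(\cdot,z^k)\ge\varepsilon^2$ for all $k$. By (5) and Lemma 4.3 (b),

$$\sigma(Z_\varepsilon)\le\int_{Z_\varepsilon}P_d\nu\,d\sigma+\int|P_d\nu-1|\,d\sigma\le\frac n{2d\varepsilon^2}+\sqrt{E_d(\nu)}.$$

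Take $d:=\lceil n/(\alpha\varepsilon^2)\rceil$, and let $J$ be a large multiple of $d$, depending on $\alpha$. For large $C_\alpha$, (14) gives $E_d(\nu)\le\alpha^2/4$, and the claim follows.

(b) Take $d:=\lceil C_0Q\rceil$, where $C_0$ is so large that $\exp(-d\varepsilon^2)\le m_d/2$ for all $\varepsilon\le1/2$. If $\zeta\in Z_\varepsilon$, then $P_d\nu(\zeta)\le(1-\varepsilon^2)^d/m_d\le1/2$. Lemma 4.3 (a) gives

$$E_d(\nu)\ge m_d/4\ge cd^{-n/2}.$$

Choose $J:=\lceil C_1d^{\,2(n-\omega)/(n-2\omega)}\rceil$ with $C_1$ large. The first term on the right of (14) is then less than half of this lower bound. So is the second term, provided that $N\ge C_2d^{\,n-\omega}(J^\omega+\Lambda)$ with $C_2$ large. This follows from the stated condition on $N$, and we have a contradiction. $\square$

For fixed $f$ and $\eta\ge\varepsilon^2$, the bound in (a) is $O(\varepsilon^{-n})$. This order is optimal among all point sets, since a chordal ball of radius $\varepsilon$ has measure $O(\varepsilon^n)$.

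Part (b) gives a worst-case bound for a fixed MCP with a solution in the ball. Since $\Phi\circ\pi$ is Lipschitz, a pole within chordal distance $c\varepsilon$ of a zero satisfies $\|\Phi\circ\pi\|\le\varepsilon$. Taking $\eta=\varepsilon^2/2$, we see that classical tunneling with $n\ge3$ reaches such a residual within

$$O\Big(\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{n(n-1)/(n-2)}\Big)$$

local searches.

## 7 Counterexamples

Both examples use a system of equations, so all bounds are infinite. Given $x^*\in\mathbb R^n$, let $\chi:[0,\infty)\to[0,1]$ be smooth and nondecreasing, with $\chi(t)=t$ near zero and $\chi(t)=1$ for $t\ge1/8$. Define

$$F(x):=\chi(\|x-x^*\|)\frac{x-x^*}{\|x-x^*\|},\qquad F(x^*):=0.\tag{15}$$

This map is smooth, and it is monotone because it is the gradient of a convex function. Its only zero is $x^*$, and $F'(x^*)$ is the identity. We have $\Psi(x)=1/2$ for $\|x-x^*\|\ge1/8$.

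**Example 7.1** *(Small dimensions and the exponential filled function)* Take $R=1$ and $x^*=(-1/2,0,\dots,0)$. The function $f$ in (13) is constant near the half great circle

$$\Gamma:=\{z\in S\mid z_1\ge0,\ z_2=\dots=z_n=0\},$$

whose endpoints are $\pm z^\infty$. We construct infinite search sequences in $\Gamma$. They satisfy $\Psi(\pi(z^k))=1/2$ for all $k$. Put $z^1:=z^\infty$ and $z^2:=-z^\infty$. The point $z^2$ minimizes $U_1$, so it is a local minimizer of $T_1$.

For $g_4$, continue to alternate between $z^\infty$ and $-z^\infty$. The function $U_k$ is constant for even $k$ and is minimized at $-z^\infty$ for odd $k$. Thus each $z^{k+1}$ is a local minimizer of $T_k$.

Now let $g=g_1$ and $n\le2$, or $g=g_2$ and $n\le4$. For $k\ge2$, let $z^{k+1}$ minimize $U_k$ on $\Gamma$. It is not an endpoint, since the endpoints are poles. If $n=1$, it is therefore a local minimizer of $T_k$.

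If $n\ge2$, then $U_k$ is invariant under the reflections $z_i\mapsto-z_i$ for $2\le i\le n$. Hence $z^{k+1}$ is a stationary point of $U_k$ on $S$. By (4), $K<0$, so the Hessian of $U_k$ at $z^{k+1}$ has positive trace. Every symmetric matrix has constant diagonal in a suitable orthonormal basis. For such a basis, the second derivatives along all $n$ great circles are positive, and (2) holds for small $h$. Thus $z^{k+1}$ is a weak local minimizer. $\square$

The same construction produces stationary points in every dimension, so stationarity cannot replace the test (2) in Theorem 6.1. Moreover, if only the latest pole is kept, the points can alternate between $\pm z^\infty$ forever.

The second example shows that the chordal normalization cannot simply be dropped from Theorem 5.3.

**Example 7.2** *(Poles without normalization)* Let $n\ge5$, and replace $T_k$ in Algorithm 3.2 by

$$\widetilde T_k(x):=\Psi(x)\prod_{j\le k}\mu(\|x-x^j\|).$$

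Here $\mu(t)$ is one of the two poles $t^{-2}$ and $\exp(2/t^2)$ of [12], or the shifted pole $(1+t^{-2})^2$ of [8, 9]. Use (15) with $x^*=(1/4,0,\dots,0)$, and take

$$x^1=0,\qquad\eta<\tfrac12,\qquad D\subseteq\{1\le\|y\|\le2\},\qquad R_k=10\cdot2^k.$$

Consider any solver that follows a continuous descent path from $y^k$ until it meets a local minimizer, a point of norm at least $R_k$, or a point with $\Psi\le\eta$. We claim that it never reaches the target.

Suppose inductively that $\|x^{j+1}\|\ge R_j$ for $j<k$. Compare a point $x$ of norm $1/2$ with $y^k$; at both points, $\Psi=1/2$. The first pole contributes at least $\log\mu(1/2)-\log\mu(1)\ge\log4$ to $\log\widetilde T_k(x)-\log\widetilde T_k(y^k)$. We have $|(\log\mu)'(t)|\le2/t$ for $t\ge2$, and $\|x-y^k\|\le5/2$. The other poles therefore change this difference by at most

$$\sum_{j\ge1}\frac5{R_j-2}\le1<\log4.$$

Hence the path cannot meet the sphere $\|x\|=1/2$.

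Outside this sphere, $\Psi$ is constant. The Euclidean Laplacians of $-2\log\|x\|$ and $\|x\|^{-2}$ are $-2(n-2)\|x\|^{-2}$ and $-2(n-4)\|x\|^{-4}$, and $\log(1+t)$ is increasing and concave. Thus $\log\widetilde T_k$ has a negative Laplacian there, away from the poles, and has no local minimizer. The search can only end with $\|x^{k+1}\|\ge R_k$, which completes the induction. $\square$

With the same data and normalized poles, every run of Algorithm 3.2 reaches the target, by Theorem 5.3.

## 8 Final Remarks

We have shown that tunneling with retained poles and chordal distances converges globally for functions with locally Lipschitz gradients. This holds from dimension three on for the classical pole and from dimension five on for the exponential pole, and it completes the framework of [12] for solvable problems of this smoothness. On bounded regions, the same analysis gives a guarantee for the rational filled function and shows that the exponential filled function has none.

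These results concern robustness. Our bounds grow exponentially with $n$, and the worst-case bound in Theorem 6.2 (b) is larger than the size of a grid of the same resolution. We have made no numerical experiments and do not claim that the normalization is faster in practice.

Two questions remain open. First, Example 7.1 uses weak local minimizers for $g_1$ with $n=2$ and for $g_2$ with $2\le n\le4$. We do not know whether exact local minimizers can fail in these cases. Second, we do not know whether the optimal order $\varepsilon^{-n}$ in Theorem 6.2 (a) also suffices to come close to every point of the sphere.
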